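# A Euclidean Proof of Gauss–Newton Convergence for Underparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cayci proved that the Gauss–Newton flow for a suitably scaled underparameterized network converges geometrically to the best in-class predictor, at a rate that does not depend on the Gram matrix. That proof establishes geodesic convexity on the manifold of predictors. We give a short proof of the same theorem, with the same constants, using only Euclidean calculus. The key step is to apply strong convexity of the loss along the straight chord between two predictors. The assumption that an interior critical point exists becomes part of the conclusion. Changing one estimate gives a faster rate, under a scaling condition that is optimal up to a factor of 8 for the class of maps considered.

## 1 Introduction

Gauss–Newton preconditioning aims to make the speed of training insensitive to the spectrum of the network's Jacobian. This is harder to prove when there are fewer parameters than data points. The residual then need not vanish, and the flow sees only the projection of the loss gradient onto a moving subspace. The main theorem of Cayci (2024) overcomes this difficulty by treating the predictors as a Riemannian manifold and studying the loss along its geodesics. We show that straight chords suffice. They leave the manifold, but the loss is strongly convex on the whole ambient space.

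### 1.1 Main Contributions

- **An elementary proof at full strength.** Theorem 3 contains the theorem "Convergence in the underparameterized regime" of Cayci (2024, Section 4), with its radius, scaling factor and rate. The proof rests on two observations.
  - *Chords are almost tangent.* The normal component of a chord is quadratic in its length (Lemma 1). Strong convexity absorbs this error, which gives a Polyak–Łojasiewicz (PŁ) inequality in one display (Lemma 2).
  - *The initial sublevel set misses the boundary.* This confines the flow before any rate is known. It also produces the interior critical point that the original theorem assumes.
- **The order of the required scaling.** The same argument gives a rate that tends to the optimal one as the scaling factor grows (Corollary 4). An example shows that the resulting scaling condition has the right dependence on every parameter (Remark 5).

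Cayci's geodesic regularity theorem is an intermediate step of the original proof, and we neither use nor reprove it. Appendix A, which is independent of Section 3, gives a short proof of the companion theorem for overparameterized networks with constant damping.

### 1.2 Related Works

**Riemannian analyses of Gauss–Newton.** Cayci (2024) constructs an embedded manifold with boundary and bounds its second fundamental form by a perturbation theorem for projections. Geodesic convexity is then obtained from the curvature theorem of Alexander, Berg and Bishop (1993). Riemannian Hessian bounds and parallel transport give the PŁ and gradient inequalities, and a path-length estimate confines the flow.

Zheng, Wang and Yang (2026) extend this approach to proximal subproblems in a Hilbert space. They confine the flow by placing a sublevel set inside the parameter ball, a device we also use. Their rate still comes from geodesic strong convexity on a geodesically convex neighborhood. These are the two proofs of a result of this form that we know. Ours needs no manifold structure, geodesics or derivatives of the projection.

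**Optimization on sets of positive reach.** The chord inequality (6) below has the form of Federer's criterion for positive reach (Federer, 1959, Theorem 4.18). Balashov (2017) showed that a strongly convex function has a unique minimizer on such a set when the reach is large enough, and that gradient projection converges linearly to it.

The closest antecedent of Lemma 2 is Example 4 of Balashov, Polyak and Tremba (2020). It states a PŁ inequality on a manifold without boundary when the gradient is smaller than the reach times the modulus of strong convexity. That principle is theirs. Their proof sketch passes through the convergence theorem for gradient projection, and its constant involves the step size and contraction factor of that algorithm. Lemma 2 is proved directly and gives the constant needed here.

**Lazy training.** The output scaling and the perturbation bound on the Jacobian come from the lazy training analysis of Chizat, Oyallon and Bach (2019). Their Theorem 2.5 gives qualitative geometric convergence of the unpreconditioned flow in the underparameterized case.

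### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\succeq$ for the Loewner order, and $\operatorname{int}B$ for the interior of a set $B$.

## 2 Problem Setting and the Gauss–Newton Dynamics

### 2.1 Model and Loss

Let $f:\mathbb R^p\to\mathbb R^n$ send the parameters of a network to its predictions on $n$ training inputs, centered so that $f(w_0)=0$ at the initialization $w_0$. We assume that $f$ is continuously differentiable, with Jacobian $J(w)=\mathrm Df(w)$. The architecture plays no other role.

The loss $g:\mathbb R^n\to[0,\infty)$ satisfies $\nu I\preceq\nabla^2g\preceq\mu I$ with $0<\nu\le\mu$. Hence
$$
\frac\nu2\|d\|^2\le g(z+d)-g(z)-\langle\nabla g(z),d\rangle\le\frac\mu2\|d\|^2\qquad(z,d\in\mathbb R^n).\tag{1}
$$
Let $f^\star$ be the minimizer of $g$ on $\mathbb R^n$, and put $\Delta=g(0)-g(f^\star)\le g(0)$. For a scaling factor $\alpha>0$, define
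$$
\mathcal R(w)=g(\alpha f(w)),\qquad q(w)=\nabla g(\alpha f(w)).
$$

### 2.2 Gauss–Newton Flow

The undamped Gauss–Newton flow starts at $w_0$ and solves
$$
\dot w_t=-\frac1\alpha\big[J(w_t)^\top J(w_t)\big]^{-1}J(w_t)^\top q(w_t).\tag{2}
$$
Where $J$ has full column rank, $P=J(J^\top J)^{-1}J^\top$ is the orthogonal projection onto its range. The chain rule gives
$$
\frac{\mathrm d}{\mathrm dt}\mathcal R(w_t)=-\|P(w_t)q(w_t)\|^2.\tag{3}
$$
Since $\nabla\mathcal R=\alpha J^\top q$, such a point $w$ is critical for $\mathcal R$ exactly when $P(w)q(w)=0$. In Cayci's terminology, $Pq$ is the Riemannian gradient.

We use one standard fact about differential equations. A locally Lipschitz vector field on an open set has a unique maximal solution from each initial point, and this solution exists for all $t\ge0$ if it stays in a compact subset.

## 3 Gauss–Newton Dynamics for Underparameterized Networks: A Euclidean Analysis

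**Assumption 1.** There are $\lambda_0,L>0$ such that $J(w_0)^\top J(w_0)\succeq4\lambda_0^2I$ and $J$ is $L$-Lipschitz on
$$
B=\{w:\|w-w_0\|\le r\},\qquad\text{where }0<r\le\lambda_0/L.
$$

The Lipschitz condition can be met by a network of any depth with smooth activations: take $L$ to be the larger of $\lambda_0$ and a Lipschitz constant of $J$ on the unit ball around $w_0$.

### 3.1 A Polyak–Łojasiewicz Inequality from Chords

**Lemma 1 (Chords are almost tangent).** *Under Assumption 1, for all $u,w\in B$,*
$$
J(w)^\top J(w)\succeq\lambda_0^2I,\tag{4}
$$
$$
\|f(u)-f(w)\|\ge\lambda_0\|u-w\|,\tag{5}
$$
$$
\big\|(I-P(w))(f(u)-f(w))\big\|\le\frac{L}{2\lambda_0^2}\|f(u)-f(w)\|^2.\tag{6}
$$

*Proof.* Let $A=\int_0^1J(w+s(u-w))\,\mathrm ds$, so that $f(u)-f(w)=A(u-w)$. Since $B$ is convex, $\|A-J(w_0)\|\le Lr\le\lambda_0$. Thus $\|Av\|\ge2\lambda_0\|v\|-\lambda_0\|v\|=\lambda_0\|v\|$ for every $v$. This gives (5), and the case $u=w$ gives (4).

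Because $(I-P(w))J(w)=0$, the left side of (6) is at most
$$
\|(A-J(w))(u-w)\|\le\frac L2\|u-w\|^2.
$$
Now apply (5). ∎

**Lemma 2 (PŁ inequality).** *Under Assumption 1, let $w\in B$ and $c>0$ satisfy*
$$
\frac{L\|q(w)\|}{\alpha\lambda_0^2}\le\nu-c.\tag{7}
$$
*Then for every $u\in B$, with $d=\alpha f(u)-\alpha f(w)$,*
$$
\mathcal R(w)-\mathcal R(u)\le\|P(w)q(w)\|\,\|d\|-\frac c2\|d\|^2\le\frac{\|P(w)q(w)\|^2}{2c}.\tag{8}
$$

*Proof.* Write $P=P(w)$ and $q=q(w)$. By (1), (6) and (7), in that order,
$$
\begin{aligned}
\mathcal R(w)-\mathcal R(u)
&\le-\langle Pq,d\rangle-\langle q,(I-P)d\rangle-\frac\nu2\|d\|^2\\
&\le\|Pq\|\,\|d\|+\frac{L\|q\|}{2\alpha\lambda_0^2}\|d\|^2-\frac\nu2\|d\|^2\\
&\le\|Pq\|\,\|d\|-\frac c2\|d\|^2.
\end{aligned}
$$
Maximizing over $\|d\|$ gives the second inequality in (8). ∎

### 3.2 Convergence of the Gauss–Newton Flow

Let $\mathrm{Lip}_f$ be a Lipschitz constant of $f$, which we need only on $B$. The constants in Cayci's theorem are
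$$
r_0=\min\left\{\frac{\lambda_0}L,\ \frac{\nu\lambda_0^2}{4\mu L\,\mathrm{Lip}_f}\right\},\qquad
\alpha_0=\frac{4L\mu}{\nu\lambda_0^2}\max\left\{\|f^\star\|,\sqrt{\frac{2g(0)}\nu}\right\},\qquad
\alpha_1=\frac{3\mu\sqrt{g(0)}}{\lambda_0\nu^{3/2}r_0}.
$$
The original statement takes $\alpha=\max\{\alpha_0,\alpha_1\}$ and assumes that $\mathcal R$ has a critical point in $\operatorname{int}B$. We allow any larger $\alpha$ and drop that assumption.

**Theorem 3 (Cayci's convergence theorem).** *Let Assumption 1 hold with $r=r_0$, and let $\alpha\ge\max\{\alpha_0,\alpha_1\}$. Then $\mathcal R$ has exactly one critical point $w_\alpha^\star$ in $B$. This point lies in $\operatorname{int}B$ and minimizes $\mathcal R$ on $B$. The flow (2) exists for all $t\ge0$, and with $V_t=\mathcal R(w_t)-\mathcal R(w_\alpha^\star)$,*
$$
V_t\le g(0)e^{-\nu t},\qquad\|w_t-w_0\|<r_0,\qquad J(w_t)^\top J(w_t)\succeq\lambda_0^2I.
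$$

*Proof.* **Step 1: confinement.** The set $S=\{w\in B:\mathcal R(w)\le g(0)\}$ is compact and contains $w_0$. If $w\in S$, then (1) at $z=f^\star$ shows that both $\alpha f(w)$ and $0=\alpha f(w_0)$ lie within $\sqrt{2\Delta/\nu}$ of $f^\star$. By (5) and $\alpha\ge\alpha_1$,
$$
\|w-w_0\|\le r_\alpha:=\frac{\sqrt{8\Delta/\nu}}{\alpha\lambda_0}\le\frac{\sqrt8}3\,\frac\nu\mu\,r_0<r_0.
$$
So $S\subset\operatorname{int}B$. Let $w_\alpha^\star$ minimize $\mathcal R$ on the compact set $B$. It belongs to $S$, so it is interior and therefore critical.

By (4), the vector field in (2) is locally Lipschitz on $\operatorname{int}B$. By (3), its maximal solution from $w_0$ stays in $S$. The solution therefore exists for all $t\ge0$ and satisfies the last two bounds of the theorem.

**Step 2: checking (7).** For every $w\in B$, the definitions of $r_0$ and $\alpha_0$ give
$$
\|q(w)\|\le\mu\|\alpha f(w)-f^\star\|\le\mu\alpha\,\mathrm{Lip}_f\,r_0+\mu\|f^\star\|\le\frac{\alpha\nu\lambda_0^2}{4L}+\frac{\alpha\nu\lambda_0^2}{4L}.
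$$
Thus (7) holds throughout $B$ with $c=\nu/2$.

**Step 3: decay and uniqueness.** Apply (8) with $w=w_t$ and $u=w_\alpha^\star$. Together with (3), it gives $\dot V_t\le-2cV_t$, so $V_t\le V_0e^{-2ct}$. Here $2c=\nu$, and $V_0\le g(0)$ because $g\ge0$.

If $w\in B$ is any critical point, then $P(w)q(w)=0$, and (8) and (5) give
$$
\mathcal R(u)-\mathcal R(w)\ge\frac c2\alpha^2\lambda_0^2\|u-w\|^2\qquad(u\in B).\tag{9}
$$
Hence $w$ is the only minimizer on $B$, and $w=w_\alpha^\star$. ∎

### 3.3 The Role of the Scaling Factor

The decay estimate uses (7) only on $S$, where a better gradient bound is available. Define
$$
\alpha_*=\frac{L\sqrt{2\mu\Delta}}{\nu\lambda_0^2},\qquad\nu_\alpha=\nu\Big(1-\frac{\alpha_*}\alpha\Big).
$$

**Corollary 4 (Smaller scaling, faster rate).** *Let Assumption 1 hold, and suppose that $\alpha>\alpha_*$ and $r_\alpha<r$. Then $\mathcal R$ has a unique minimizer $w_\alpha^\star$ on $B$, and it is interior. The flow (2) exists for all $t\ge0$ and satisfies*
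$$
V_t\le V_0e^{-2\nu_\alpha t},\qquad\|w_t-w_0\|\le r_\alpha,\qquad\|w_t-w_\alpha^\star\|\le\frac{\sqrt{2V_0/\nu_\alpha}}{\alpha\lambda_0}\,e^{-\nu_\alpha t}.
$$

*Proof.* Step 1 needs only $r_\alpha<r$. For $w\in S$, apply the upper bound in (1) with $z=\alpha f(w)$ and $d=-q(w)/\mu$. It gives
$$
\|q(w)\|^2\le2\mu\big(\mathcal R(w)-g(f^\star)\big)\le2\mu\Delta.
$$
So (7) holds on $S$ with $c=\nu_\alpha$. Since $w_t$ and $w_\alpha^\star$ lie in $S$, Step 3 gives the decay of $V_t$, and also (9) at $w=w_\alpha^\star$. The latter yields uniqueness and, with $u=w_t$, the last bound. ∎

Because $\alpha_0\ge4\alpha_*$, the rate $\nu$ in Theorem 3 improves to $3\nu/2$ with no change of hypotheses. As $\alpha\to\infty$, the rate $2\nu_\alpha$ tends to $2\nu$, which is the exact rate for affine $f$ and $g(z)=\frac\nu2\|z-y\|^2$.

**Remark 5 (Sharpness of the scaling).** For $r=\lambda_0/L$, the condition $r_\alpha<r$ reads $\alpha>2\sqrt{\nu/\mu}\,\alpha_*$. So the single condition $\alpha>2\alpha_*$ gives rate at least $\nu$ on this larger ball. For comparison,
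$$
\alpha_1\ge3\sqrt2\,\Big(\frac\mu\nu\Big)^{3/2}\,\frac{\mathrm{Lip}_f}{\lambda_0}\cdot2\alpha_*.
$$

Among maps satisfying Assumption 1, the threshold $2\alpha_*$ cannot be lowered by more than a factor of 8. Given $\lambda_0,L,\Delta>0$ and $0<\nu\le\mu$, take $p=1$, $n=2$, $w_0=0$ and
$$
f(w)=\Big(2\lambda_0w,\ \frac L2w^2\Big),\qquad g(z)=\frac\nu2z_1^2+\frac\mu2\Big(z_2-\sqrt{2\Delta/\mu}\Big)^2.
$$
Then $\mathcal R'(0)=0$ and $\mathcal R''(0)=\alpha\nu\lambda_0^2(4\alpha-\alpha_*)$. For $\alpha<\alpha_*/4$, the flow remains forever at a strict local maximum.

**Remark 6 (Other preconditioners).** Cayci's underparameterized analysis uses $J^\top J$, as in (2), while the general setup of that paper also allows Hessian weighting and damping. Our proof covers these variants. Replace $J^\top J$ in (2) by a locally Lipschitz symmetric matrix $H(w)$ with $0\prec H\preceq\beta J^\top J$ on $B$. Then (3) becomes
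$$
\frac{\mathrm d}{\mathrm dt}\mathcal R(w_t)=-q^\top JH^{-1}J^\top q\le-\frac1\beta\|Pq\|^2,
$$
so Theorem 3 and Corollary 4 hold with their exponents divided by $\beta$. For $H=J^\top\nabla^2g\,J$ with smooth $g$, one can take $\beta=\mu$. For $H=(1-\rho)J^\top J+\rho I$ with $\rho\in[0,1]$, one can take $\beta=1-\rho+\rho/\lambda_0^2$.

## 4 Conclusions

Convergence of the underparameterized Gauss–Newton flow follows from strong convexity along chords and a first-order Taylor bound for the network. The Gram matrix affects the rate only through the Taylor error, which the output scaling makes small. This explains why its conditioning appears in the required scaling but not in the resulting rate. Like the original theorem, our results concern optimality within a ball around the initialization.

## Appendix A. The Overparameterized Regime with Constant Damping

The next statement contains Cayci's continuous-time theorem for constant damping. That theorem restricts $\rho$ to $(0,\lambda^2/(1+\lambda^2)]$ and asks for a scaling factor $\mu/\nu$ times larger. The proof is the standard path-length argument under a PŁ inequality; see Karimi, Nutini and Schmidt (2016) and Oymak and Soltanolkotabi (2019).

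**Proposition 7.** *Suppose that $J(w_0)J(w_0)^\top\succeq4\lambda^2I$ with $\lambda>0$, and that $J$ is $L$-Lipschitz on the ball of radius $\lambda/L$ around $w_0$. Replace $J^\top J$ in (2) by $(1-\rho)J^\top J+\rho I$, where $\rho\in(0,1]$. If $\alpha\ge L\sqrt{\Delta/\nu}/\lambda^2$, then for all $t\ge0$,*
$$
U_t:=\mathcal R(w_t)-g(f^\star)\le\Delta e^{-\gamma t},\qquad
\|\alpha f(w_t)-f^\star\|^2\le\frac\mu\nu\|f^\star\|^2e^{-\gamma t},
$$
*where $\gamma=2\nu\lambda^2/(\rho+(1-\rho)\lambda^2)$.*

*Proof.* Consider the maximal solution in the open ball. If $U_t$ vanishes at some time, the solution is at an equilibrium. It is then constant by uniqueness, and the claims are trivial. So assume $U_t>0$.

Put $\ell_t=\int_0^t\|\dot w_\tau\|\,\mathrm d\tau$ and $h(s)=\rho+(1-\rho)s^2$. While $\ell_t<\lambda/L$, the singular values $s_1,\dots,s_n$ of $J(w_t)$ are at least $s:=2\lambda-L\ell_t\ge\lambda$. Let $q_i$ be the coordinates of $q(w_t)$ in a left singular basis. Then
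$$
-\dot U_t=\sum_i\frac{s_i^2q_i^2}{h(s_i)},\qquad\alpha^2\dot\ell_t^{\,2}=\sum_i\frac{s_i^2q_i^2}{h(s_i)^2}.
$$
Both $h(s)$ and $s^2/h(s)$ are nondecreasing for $s>0$, and (1) implies $\|q(w_t)\|^2\ge2\nu U_t$. Therefore
$$
-\dot U_t\ge\frac{2\nu s^2}{h(s)}U_t,\qquad-\dot U_t\ge h(s)\,\alpha^2\dot\ell_t^{\,2}.\tag{10}
$$
Their geometric mean gives $\alpha s\dot\ell_t\le-\frac{\mathrm d}{\mathrm dt}\sqrt{2U_t/\nu}$. Integrating,
$$
2\lambda\ell_t-\frac L2\ell_t^2\le\frac{\sqrt{2\Delta/\nu}}\alpha\le\sqrt2\,\frac{\lambda^2}L.
$$
At $\ell_t=0.95\lambda/L$ the left side exceeds $1.44\lambda^2/L$, so $\ell_t$ never reaches that value. The solution is thus global, and the first inequality in (10) gives $\dot U_t\le-\gamma U_t$. Finally, (1) gives $\|\alpha f(w_t)-f^\star\|^2\le2U_t/\nu$ and $\Delta\le\frac\mu2\|f^\star\|^2$. ∎
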